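\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ant}{\mathit{ant}}
\newcommand{\cons}{\mathit{cons}}
\newcommand{\concl}{\mathit{concl}}
\newcommand{\base}{\mathit{base}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\Det}{\mathrm{Det}}
\newcommand{\PT}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}

\begin{document}

\title{Which Detachment Procedures Have Small Context-Independent Representations in Formal Argumentation?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Small Context-Independent Representations of Detachment Procedures}
\institute{}
\maketitle

\begin{abstract}
Liao, Oren, van der Torre and Villata asked which nonmonotonic logics are easy to capture in formal argumentation. We answer this for detachment procedures on finite hierarchical abstract normative systems, taking ``easy'' to mean polynomially many arguments, auxiliary ones included. Representations must be context-independent: up to renaming, arguments and defeats depend only on the facts and norms that the arguments cite. No computability is assumed. A procedure has such a representation under stable semantics if and only if its extensions can be recognized in $\NP$. The least number of arguments for $m$ facts and norms is then $\Theta(m^d)$, where $2d$ is an integer and $\nu\le d\le\nu+4$ for the nondeterministic time exponent $\nu$ of the recognition problem. For procedures with unique extensions, preferred semantics captures exactly $\NP$, stable semantics $\NP\cap\coNP$, and, on totally ordered systems, grounded semantics $\PT$. On totally ordered systems we prove unconditionally that $d=1$ for Reduction and $d=2$ for both Greedy and Optimization.
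\end{abstract}

\section{Introduction}

Hierarchies of regulations have been studied in deontic logic since Alchourr\'on and Makinson~\cite{AM81}, and there is still no agreement on which obligations follow from conflicting prioritized norms. Liao \textit{et al.}~\cite{LOTV} compared three detachment procedures on a ranked version of the abstract normative systems of Tosatto \textit{et al.}~\cite{TBTV}, and set out to represent each in Dung's argumentation theory~\cite{Dung95}. Our aim is to treat all detachment procedures on these systems at once.

The three procedures already disagree on the Order puzzle~\cite{Horty}. It is winter ($w$). A Captain wants the heat on in winter, a Major wants the window shut in winter, and a Colonel wants the window open whenever the heat is on. Writing ranks after a colon, the norms are
\[(w,h):1,\qquad (w,\neg o):2,\qquad (h,o):3.\]
\emph{Greedy} repeatedly applies the strongest norm that can be applied, and obtains $\{h,\neg o\}$. \emph{Reduction} looks for a set of obligations that reproduces itself when the norms it triggers compete by rank, and obtains $\{h,o\}$. \emph{Optimization} adopts norms from the top down as long as they can be obeyed together, and obtains $\{\neg o\}$.

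Liao \textit{et al.} take arguments to be paths of norms. They relate Greedy to the weakest link principle and Reduction to the last link principle. For Optimization they add further defeats and an auxiliary argument. This last construction leads them to ask which nonmonotonic logics argumentation captures easily and which need additional machinery. We study the following precise form of that question.

\begin{quote}
\emph{Which detachment procedures can be represented with polynomially many arguments, and how many arguments does each of them need?}
\end{quote}

The question is empty unless the translation is constrained, since a translation could run the procedure and write down the answer. Our constraint is context independence, a principle of Dung~\cite{Dung16}. Each argument cites some facts and norms and is available whenever these are present. Whether one argument defeats another does not depend on the rest of the system, on the names of atoms, or on the numerical values of ranks. Arguments and defeats are otherwise arbitrary and need not be computable. For such representations of procedures on finite systems we prove the following, where $m$ is the number of facts and norms.

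\begin{enumerate}
\item A representation either has superpolynomial size, or consists of finitely many argument schemes and has size $\Theta(m^d)$ with $2d$ an integer (Theorem~\ref{th:size}).
\item A procedure has a polynomial representation under stable semantics if and only if its extensions can be recognized in $\NP$. The best exponent $d$ satisfies $\nu\le d\le\nu+4$, where $\nu$ is the nondeterministic time exponent of that problem (Theorem~\ref{th:stable}).
\item A procedure with unique extensions has a polynomial representation under preferred semantics if and only if detachment is in $\NP$, and under stable semantics if and only if it is in $\NP\cap\coNP$. On totally ordered systems it has one under grounded semantics if and only if detachment is in $\PT$ (Theorem~\ref{th:det}). This last equivalence fails when ranks may be tied.
\item On totally ordered systems and under stable semantics, the optimal size is $\Theta(m)$ for Reduction and $\Theta(m^2)$ for both Greedy and Optimization (Theorem~\ref{th:three}). The lower bounds use no complexity-theoretic assumption.
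\end{enumerate}

Section~2 defines normative systems and procedures. Section~3 defines argumentation theories and explains why we allow many auxiliary arguments. Sections~4 to~7 prove the four results in order. Section~8 discusses related work, in particular the results from descriptive complexity on which we build, and Section~9 concludes.

\section{Hierarchical abstract normative systems}

Fix a countably infinite set of atoms. A literal is an atom or a negated atom, and $\overline{x}$ is the complement of $x$. A set of literals is consistent if it contains no complementary pair. We use rational ranks, so that a new norm can be placed between two old ones. Only the order of the ranks will matter.

\begin{definition}[Hierarchical abstract normative system]
A \emph{norm} $u=(a,x):q$ has an antecedent $\ant(u)=a$, which is a literal or $\top$, a consequent $\cons(u)=x$, which is a literal, and a rank $q\in\mathbb{Q}$. A \emph{system} $H$ is a finite set of \emph{items}, each a literal (a \emph{fact}) or a norm, such that the facts are consistent and no two norms share both antecedent and consequent. It is \emph{totally ordered} if its norms have distinct ranks.
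\end{definition}

We write $N$ for the set of norms of $H$, $C$ for its set of facts together with $\top$, and $m=|H|$. For norms, $u<v$ means that $u$ has the lower rank. A \emph{path} is a nonempty sequence of distinct norms that starts from an antecedent in $C$ and in which each later antecedent is the preceding consequent. For $R\subseteq N$, the set $R(C)$ consists of the final consequents of the paths within $R$.

Throughout, $\K$ is either the class of all systems or the class of totally ordered systems. A \emph{renaming} consists of a permutation of the atoms and an order automorphism of $\mathbb{Q}$. Every finite injection between atoms, paired with a finite strictly increasing map between ranks, extends to a renaming.

\begin{definition}[Detachment procedure]
A \emph{detachment procedure} $f$ on $\K$ assigns to each $H\in\K$ a set $f(H)$ of subsets of $\cons(N)$, its \emph{extensions}. We require that $f$ commute with renamings and ignore facts whose atom occurs in no norm. To exclude trivial cases, $f(\emptyset)=\{\emptyset\}$ and some system has a nonempty extension. We call $f$ \emph{deterministic} if every system has exactly one extension, which is then also written $f(H)$.
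\end{definition}

\begin{definition}[Greedy, Reduction, Optimization~\cite{LOTV}]
Let $H$ be totally ordered.
\begin{description}
\item[Greedy.] Start with $R=\emptyset$. A norm $u\notin R$ is \emph{ready} if $\ant(u)\in C\cup\cons(R)$ and $\overline{\cons(u)}\notin C\cup\cons(R)$. Add the highest ready norm to $R$ until none is ready. The extension is $\cons(R)$.
\item[Reduction.] For a set $X$ of literals, let $H^X$ have the facts of $H$ and a norm $(\top,x)$ whenever $H$ has a norm $(a,x)$ with $a\in C\cup X$. Its rank is the highest rank of such a norm. The extensions are the sets $X$ with $X=\mathit{Greedy}(H^X)$.
\item[Optimization.] Start with $R=\emptyset$ and visit the norms in decreasing order. Add $u$ to $R$ if $C\cup(R\cup\{u\})(C)$ is consistent. The extension is $R(C)$.
\end{description}
\end{definition}

We encode atoms and ranks by integers of magnitude $O(m)$. The \emph{extension problem} $\Ext_f$ asks whether $X\in f(H)$. For deterministic $f$, the \emph{detachment problem} $\Det_f$ asks whether a literal $x$ belongs to the extension of $H$. If $\Ext_f\in\NP$, let $\nu(f)$ be the infimum of the $e\ge1$ such that a nondeterministic multitape Turing machine accepts $\Ext_f$ in time $O(m^e)$.

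\section{Argumentation theories for hierarchical abstract normative systems}

\subsection{Arguments and defeat}

\begin{definition}[Context-independent argumentation theory]
A \emph{theory} $T$ on $\K$ consists of a set of arguments on which the group of renamings acts, a defeat relation, a system $\base(\alpha)\in\K$ for each argument $\alpha$, and a literal $\concl(\alpha)$ for some arguments $\alpha$, subject to three conditions.
\begin{description}
\item[(T1)] Renamings preserve defeat and commute with $\base$ and $\concl$.
\item[(T2)] A renaming that fixes every atom and rank in $\base(\alpha)$ fixes $\alpha$.
\item[(T3)] Each system is the base of only finitely many arguments.
\end{description}
The framework $\F_T(H)$ consists of the arguments $\alpha$ with $\base(\alpha)\subseteq H$ and the defeats between them. The \emph{size} $s_T(m)$ is the largest number of arguments in $\F_T(H)$ for $H\in\K$ with $|H|\le m$. We call $T$ \emph{polynomial} if $s_T$ is polynomially bounded.
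\end{definition}

Condition (T2) says that an argument cites everything it speaks about, and (T3) says that each $\F_T(H)$ is finite. By (T1) and (T2), the atom of $\concl(\alpha)$ occurs in $\base(\alpha)$.

\begin{example}[Path arguments]
The arguments of~\cite{LOTV} are the elements of $C$, called context arguments, and the consistent paths. The base of a path consists of its norms and its initial fact, if it has one. Context arguments get no conclusion, as they are not part of the output. Weakest link and last link look only at the two paths being compared, so both give theories.

The additional defeats of~\cite{LOTV} go from $\alpha$ to $\beta$ only when some third argument $\gamma$ exists. Such a defeat can be written as $\alpha\to\delta\to\delta'\to\beta$, where $\delta$ and $\delta'$ are new arguments based on the union of the three bases.
\end{example}

\subsection{Extensions and representation}

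A set of arguments is \emph{admissible} if it is conflict-free and defeats every defeater of its members. A \emph{complete labelling}~\cite{Caminada} marks each argument \emph{in}, \emph{out} or \emph{undecided}, so that an argument is in exactly when all its defeaters are out, and out exactly when some defeater is in. The arguments that are in form a \emph{complete} extension, which is \emph{stable} if nothing is undecided. The least complete extension is \emph{grounded}. The maximal ones are \emph{preferred}, and they are also the maximal admissible sets. A finite acyclic framework has a single complete extension, which is stable~\cite{Dung95}.

\begin{definition}[Representation]
A theory $T$ \emph{represents} $f$ under a semantics if, for every $H\in\K$, the extensions of $H$ under $f$ are exactly the sets of conclusions of the extensions of $\F_T(H)$.
\end{definition}

Without a bound on size, representability says nothing about a procedure.

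\begin{proposition}[Representation at unbounded size]
Every detachment procedure is represented under stable semantics by some theory.
\end{proposition}

\begin{proof}
For each $B\in\K$ take the following arguments with base $B$: a marker $\mu_B$, a self-defeating argument $z_B$, an argument $(B,X)$ for each $X\in f(B)$, and an argument $(B,X,x)$ with conclusion $x$ for each $x\in X$. The marker $\mu_B$ defeats all non-markers whose base is a proper subset of $B$. The argument $(B,X)$ defeats $z_B$ and all $(B,X')$ and $(B,X',x)$ with $X'\ne X$. A stable extension of $\F_T(H)$ then consists of the markers, exactly one $(H,X)$, and the corresponding $(H,X,x)$. Every such set is stable. \qed
\end{proof}

\subsection{The need for auxiliary arguments}

Pardo and Stra{\ss}er~\cite{PS} identified problems in the translations of~\cite{LOTV}. The next example shows a problem with the one for Optimization, in a form that yields a lower bound.

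\begin{example}[A rescued norm]\label{ex:rescue}
Let
\[H=\{(\top,c):1,\ (a,b):2,\ (\top,\neg b):3,\ (c,a):4\},\qquad H'=H\cup\{(\top,a):5\}.\]
In $H$, Optimization discards $(\top,c)$ and yields $\{\neg b\}$. In $H'$ it discards $(a,b)$ instead and yields $\{a,\neg b,c\}$.

In the expanded framework of~\cite[Section~6 of the arXiv version]{LOTV} for $H'$, the argument $[(\top,\neg b)]$ is undefeated. It defeats $[(\top,c),(c,a),(a,b)]$, and is therefore given an additional defeat on the weakest sub-argument $[(\top,c)]$. So $c$ is not concluded, and that framework does not represent Optimization.
\end{example}

No other choice of additional defeats makes the intended extension stable if the number of auxiliary arguments stays bounded. Condition (i) below holds for the construction of~\cite{LOTV}, and (ii) describes the extension used in its proof.

\begin{proposition}[Optimization needs many auxiliary arguments]\label{pr:aux}
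Suppose that each totally ordered $H$ is given a framework made of its context arguments, its consistent paths and some auxiliary arguments, such that
\begin{enumerate}
\item[(i)] arguments and defeats persist when items are added to $H$, and
\item[(ii)] in some stable extension, the non-auxiliary members are exactly the context arguments and the paths whose consequents all lie in $\mathit{Optimization}(H)$.
\end{enumerate}
Then for every $k$ some system with $5k$ norms has at least $k$ auxiliary arguments.
\end{proposition}

\begin{proof}
Take $k$ copies $H_i\subset H_i'$ of Example~\ref{ex:rescue} on disjoint atoms and ranks. Put $G_i=H_1'\cup\dots\cup H_{i-1}'\cup H_i$ for $i\le k$ and $G_{k+1}=H_1'\cup\dots\cup H_k'$. Fix an extension as in (ii) for each of these systems. Optimization treats the copies separately, so its output grows along $G_1\subset\dots\subset G_{k+1}$. Hence accepted non-auxiliary arguments remain accepted.

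The path $[(\top,c_i)]$ is rejected in $G_i$, so it has an accepted defeater $z_i$ there. In all later systems this path is accepted and the defeat persists, so $z_i$ is rejected. Thus $z_i$ is auxiliary and differs from $z_j$ for $j>i$. All the $z_i$ are present for $G_{k+1}$. \qed
\end{proof}

\section{The size of an argumentation theory}

We first show that polynomial size forces a theory to have a finite description. A \emph{scheme} of $T$ is an orbit of arguments under renamings.

\begin{definition}[Weight of a system]
The \emph{weight} $\rho(B)$ is the largest value of $\sum_e w(e)$, where $w$ assigns nonnegative reals to the atoms $e$ of $B$ so that the distinct atoms of each single item have total at most $1$.
\end{definition}

An item has at most two atoms, so $\rho(B)$ is the fractional independence number of a graph. It is therefore attained by some $w$ with values in $\{0,\frac12,1\}$~\cite{NT}. For example, one norm has weight $1$, three norms forming a triangle have weight $3/2$, and two norms on disjoint atoms have weight $2$.

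A \emph{match} of $B$ in $H$ is a map on the atoms of $B$ that sends every item of $B$ to an item of $H$ when ranks are ignored. The matches are the answers to a join query over relations with at most $m$ tuples. By linear programming duality, $\rho(B)$ is the fractional edge cover number of this query. We use two known facts about such joins. For fixed nonempty $B$ there are $O(m^{\rho(B)})$ matches~\cite{Alon,AGM}, and they can be listed in time $m^{\rho(B)}(\log m)^{O(1)}$~\cite{NPRR}. The cloning step in the next proof is the usual construction showing that the first bound is tight.

\begin{theorem}[Size of a theory]\label{th:size}
Let $T$ have at least one argument, and let $d=\sup_\alpha\rho(\base(\alpha))$. If $d=\infty$, then $s_T$ grows faster than every polynomial. Otherwise $T$ has finitely many schemes, $2d$ is an integer, and $s_T(m)=\Theta(m^d)$.
\end{theorem}

\begin{proof}
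Let $B=\base(\alpha)$ and let $w$ be optimal with values in $\{0,\frac12,1\}$. For an integer $t\ge1$, replace each atom $e$ of $B$ by $t^{2w(e)}$ clones. Replace each item by all items obtained by substituting a clone for each of its atoms. If $\K$ allows ties, clones of a norm keep its rank. Otherwise they get distinct ranks in a small interval around it, with disjoint intervals for different norms.

Each item has at most $t^2$ clones, so we obtain a system $H_t\in\K$ with at most $|B|t^2$ items. Each choice of one clone per atom gives a renaming $g$ with $gB\subseteq H_t$. Different choices give arguments $g\alpha$ whose bases have different sets of atoms. Thus $\F_T(H_t)$ has at least $t^{2\rho(B)}$ arguments. As $s_T$ is nondecreasing, $s_T(m)=\Omega(m^{\rho(B)})$. This settles the case $d=\infty$.

Suppose $d<\infty$. The constant weighting $\frac12$ shows that every base has at most $2d$ atoms. Up to renaming there are finitely many such systems, so by (T3) there are finitely many schemes. In particular the supremum is attained, $2d$ is an integer, and $s_T(m)=\Omega(m^d)$.

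Choose representatives $\alpha_1,\dots,\alpha_r$ of the schemes, with bases $B_1,\dots,B_r$. By (T2), an argument $g\alpha_i$ of $\F_T(H)$ is determined by the values of $g$ on the atoms and ranks of $B_i$. The values on atoms form a match. They determine the values on ranks, because a norm of $H$ is determined by its antecedent and consequent. Hence there are $O(m^d)$ arguments. \qed
\end{proof}

A framework with $m^d$ arguments can have about $m^{2d}$ defeats. Context independence nevertheless lets us check stability in time close to $m^d$.

\begin{lemma}[Evaluating a polynomial theory]\label{le:eval}
Let $T$ have size $\Theta(m^d)$ with $d\ge1$.
\begin{enumerate}
\item[(a)] From $H$ one can compute in polynomial time a framework whose extensions have the same sets of conclusions as those of $\F_T(H)$, under each of the four semantics.
\item[(b)] Whether $X$ is the set of conclusions of a stable extension of $\F_T(H)$ can be verified in nondeterministic time $m^d(\log m)^{O(1)}$.
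\end{enumerate}
\end{lemma}

\begin{proof}
(a) Keep the representatives $\alpha_i$. The \emph{name} given to $g\alpha_i$ by $g$ consists of $i$ and the list of images under $g$ of the atoms and ranks of $B_i$. To list the names of the arguments of $\F_T(H)$, list the matches of each $B_i$ and keep those that are injective and preserve all comparisons of ranks. This takes time $m^d(\log m)^{O(1)}$. Conclusions can be read off the names.

The \emph{pattern} of a pair of names records their two indices, the equalities between their atoms, and the comparisons between their ranks. Two pairs with the same pattern are related by a renaming. By (T1), defeat depends only on the pattern, so it is given by a fixed finite table.

We use the framework whose nodes are the names. Several names of one argument have the same defeaters, and so get the same label in every complete labelling. The complete labellings of the two frameworks therefore correspond, and this proves (a).

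(b) Guess a set $S$ of names and check that its conclusions form $X$. It remains to check that each name is in $S$ exactly when no member of $S$ defeats it. Regard the names with index $j$ as integer points in a space of fixed dimension. Whether such a point defeats a given name depends only on how its coordinates compare with those of the given name. So the defeaters with index $j$ are the points in a union of boundedly many axis-parallel boxes.

In fixed dimension, a range tree on $p$ points is built in time $p(\log p)^{O(1)}$ and tests a box for emptiness in time $(\log p)^{O(1)}$~\cite{Bentley}. Building one tree per index on $S$ gives the bound on a random access machine. Nondeterministic multitape Turing machines simulate such machines with polylogarithmic overhead~\cite{GS}. \qed
\end{proof}

\section{Representation result for stable semantics}

To construct theories we use formulas whose variables range over the norms of $H$. A \emph{term} is $\ant(u)$ or $\cons(u)$ for a variable $u$. For terms $\ell,\ell'$, a \emph{comparison} is one of
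\[u=v,\qquad u<v,\qquad \ell=\ell',\qquad \ell=\overline{\ell'},\qquad \ell=\top,\qquad \ell\text{ is an atom}.\]
The \emph{atomic formulas} are the comparisons, the tests $\ell\in C$ and $\overline{\ell}\in C$, and $P(u_1,\dots,u_k)$ for relation symbols $P$. Atomic statements about $\overline{\top}$ are false. A \emph{guard} is a Boolean combination of comparisons, possibly trivial.

\begin{definition}[Width]
Formulas are built from atomic formulas by $\neg$, $\vee$ and $\exists\bar v(\theta\wedge\chi)$, where $\theta$ is a guard and the variables $\bar v$ occur free in $\chi$. In the last case only $\chi$ counts as an immediate subformula. A formula has \emph{width} $w\ge1$ if its relation symbols have arity at most $w$ and each subformula has at most $w$ free variables.

A sentence $\varphi$ with a unary symbol $O$ \emph{defines} $f$ if, for every $H\in\K$ with $N\ne\emptyset$, the extensions of $H$ are exactly the sets $\cons(O)$ given by the interpretations of the relation symbols that satisfy $\varphi$.
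\end{definition}

The other connectives and quantifiers are abbreviations. Guards may have more than $w$ variables because they will be expressed by defeats, which cost no arguments.

\begin{lemma}[From formulas to arguments]\label{le:compile}
For every formula $\psi$ of width $w$ there is a theory $T_\psi$ of size $O(m^w)$ with the following properties.
\begin{enumerate}
\item[(a)] The stable extensions of $\F_{T_\psi}(H)$ correspond one-to-one to the interpretations of the relation symbols on $N$. For each subformula $\chi$ and each assignment $\sigma$ to its free variables, there is an argument $[\chi,\sigma]$ that is accepted exactly when $\chi$ holds under $\sigma$.
\item[(b)] Every admissible set of $\F_{T_\psi}(H)$ is contained in a stable extension.
\end{enumerate}
Moreover, a procedure defined by a sentence of width $w$ has a representation of size $O(m^w)$ under stable semantics.
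\end{lemma}

\begin{proof}
Take an undefeated context argument for each element of $C$. For each relation symbol $P$ and tuple $\bar u$ of norms, take \emph{choice arguments} $P^+(\bar u)$ and $P^-(\bar u)$ that defeat each other. For each $\chi$ and $\sigma$, take $[\chi,\sigma]$ and a second argument, its \emph{denial}, which is its only defeater. The base of each argument is the set of facts and norms it mentions. The denial of $[\chi,\sigma]$ is defeated by the following \emph{reasons}.
\begin{itemize}
\item For a comparison: the context argument $\top$ if the comparison is true, and nothing otherwise.
\item For a test of membership in $C$: the context argument for the tested element, which is present exactly when the test is true.
\item For $P(\bar v)$: the argument $P^+(\sigma\bar v)$.
\item For $\neg\chi_1$: the denial of $[\chi_1,\sigma]$.
\item For $\chi_1\vee\chi_2$: the arguments for $\chi_1$ and $\chi_2$ under the restrictions of $\sigma$.
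\item For $\exists\bar v(\theta\wedge\chi_1)$: every $[\chi_1,\tau]$ such that $\sigma$ and $\tau$ agree on their common variables and together satisfy $\theta$.
\end{itemize}
Each defeat is determined by the two arguments involved and is invariant under renaming. So this is a theory, and its size is $O(m^w)$.

The pairs of choice arguments have no outside defeaters, and the rest of the framework is acyclic. A stable extension thus amounts to a choice from each pair. In it, $[\chi,\sigma]$ is accepted exactly when one of its reasons is, and (a) follows by induction on $\chi$.

For (b), let $S$ be admissible. Choose $P^+(\bar u)$ if it lies in $S$ and $P^-(\bar u)$ otherwise. We claim that the resulting stable extension accepts all members of $S$ and rejects all arguments defeated by $S$. This is clear for choice arguments. It follows for the others by induction along the acyclic part, since every defeater of a member of $S$ is defeated by $S$.

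Finally, let $\varphi$ define $f$. In $T_\varphi$, give $O^+(u)$ the conclusion $\cons(u)$. For each norm, add a self-defeating argument that is also defeated by $[\varphi,\emptyset]$. If $N\neq\emptyset$, exactly the interpretations satisfying $\varphi$ still give stable extensions. If $N=\emptyset$, there is one stable extension and it has no conclusions. \qed
\end{proof}

The next lemma converts time into width with only an additive loss. It verifies a computation by sorting, as in~\cite{GS}, and routes the sorting permutation one coordinate at a time, as in a Bene\v{s} network~\cite{Benes}.

\begin{lemma}[From time to width]\label{le:time}
If $\Ext_f\in\NP$ and $k\ge3$ is an integer with $k>\nu(f)$, then $f$ is defined by a sentence of width $k+2$.
\end{lemma}

\begin{proof}
To \emph{guess} a relation means to include a symbol for it in the sentence. Guess a linear order on $N$, which takes width $3$, and identify $N$ with $\{0,\dots,n-1\}$. The successor relation, the last element and each fixed numeral are definable in width $3$.

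\emph{The machine.} Form the $n\times n$ table whose entry $(u,v)$ records all comparisons and context tests on $u$ and $v$, whether $O(u)$ holds, and whether $v$ is last. It determines $(H,\cons(O))$ up to renaming and up to facts that $f$ ignores. From the table, written row by row, a Turing machine computes in time $n^2(\log n)^{O(1)}$ an equivalent instance with at most $3n$ items. It numbers each atom by its first occurrence and each rank by the number of lower norms.

So there are $n_0\ge2$ and a nondeterministic machine $M$, with one-way infinite tapes, that accepts the table exactly when $\cons(O)\in f(H)$, and needs fewer than $n^k$ steps when $n\ge n_0$. We let $M$ idle after accepting. There are finitely many tables with $n<n_0$, and each is described by a sentence of width $3$. So we may assume $n\ge n_0$.

\emph{Registers.} Call the tuples $t\in N^k$ \emph{cells} and read them as the numbers below $n^k$. A \emph{register} is a function $N^k\to N$, guessed as a relation of arity $k+1$. Being a function is expressible in width $k+2$. A fixed number of registers store at each cell a \emph{record} of states, symbols and numbers below $n^k$. Three kinds of condition on records have width $k+2$.

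\smallskip\noindent
(1) \emph{Local conditions.} If $\chi(y,y')$ has width $3$ and $Z,Z'$ are registers, then
\[\exists y\,\exists y'\,\bigl(Z(t,y)\wedge Z'(t,y')\wedge\chi(y,y')\bigr)\]
has width $k+2$. We can also say that a register holds a given coordinate of $t$. Boolean combinations of these formulas express order and successor of stored numbers, also modulo $n^k$, and any condition on stored states and symbols. They also express that a stored symbol is the initial content of a stored tape position. Indeed, the table occupies the positions whose first $k-2$ digits are zero, and the last two digits give the entry.

\smallskip\noindent
(2) \emph{Two lists of records are equal as multisets.} Every permutation of $N^k$ is a product of $2k-1$ permutations that change only the coordinates $1,2,\dots,k,\dots,2,1$ respectively. To see this, write $N^k=N\times B$. Join $b$ on the left to $b'$ on the right once for each pair $(a,b)$ that is mapped to some $(a',b')$. This bipartite multigraph is $n$-regular, so by K\H{o}nig's theorem it has a proper edge colouring with colours $c\in N$. Now route
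\[(a,b)\mapsto(c,b)\mapsto(c,b')\mapsto(a',b').\]
All three steps are permutations. The middle one permutes $B$ separately for each $c$, and induction applies to it.

Guess the $2k-1$ permutations and the intermediate lists. A permutation that changes only coordinate $i$ is given by a register $\Pi$ holding the new value of that coordinate. Write $t[y]$ for $t$ with $y$ in position $i$. Bijectivity is expressed by $\forall t\,\exists y\,\Pi(t[y],t_i)$. The permutation carries register $Z$ to register $Z'$ exactly when
\[\forall t\,\forall y\,\forall z\,\bigl(\Pi(t,y)\wedge Z(t,z)\to Z'(t[y],z)\bigr).\]
Both sentences have width $k+2$.

\smallskip\noindent
(3) \emph{Conditions on consecutive records.} Given a list $Y$, guess a list $Y'$. Use (1) and (2) to require that the lists $(t,Y(t))$ and $(t+1\bmod n^k,Y'(t))$ be equal as multisets. Then $Y'(t)=Y(t+1\bmod n^k)$, so conditions on consecutive records become local.

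\smallskip
\emph{The computation.} Guess for each time $t$ the state of $M$, its head positions, the symbols read and the transition taken. By (1) and (3) we can require that the first record is initial, the last is accepting, and consecutive records follow the transitions.

It remains to check the symbols read. For each tape, guess a rearrangement of the list of quadruples (position, time, symbol read, symbol written), and require it to be sorted lexicographically. Require that the symbol read in a quadruple be the symbol written in its predecessor if the two have the same position, and the initial content of its position otherwise. All these conditions can be satisfied together exactly when $M$ accepts. \qed
\end{proof}

\begin{theorem}[Stable semantics is nondeterministic time]\label{th:stable}
A detachment procedure $f$ on $\K$ has a polynomial representation under stable semantics if and only if $\Ext_f\in\NP$. In that case there is a number $d(f)\in\{1,\frac32,2,\frac52,\dots\}$ such that, under stable semantics, some representation has size $O(m^{d(f)})$ and every representation has size $\Omega(m^{d(f)})$. Moreover,
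\[\nu(f)\le d(f)\le\nu(f)+4.\]
\end{theorem}

\begin{proof}
A representation has an argument with a conclusion, and its base has weight at least $1$. By Theorem~\ref{th:size}, each polynomial representation has size $\Theta(m^d)$ for some $d\in\{1,\frac32,2,\dots\}$, and every other representation exceeds all polynomials. So if polynomial representations exist, there is a least exponent $d(f)$. Lemma~\ref{le:eval}(b) then gives $\Ext_f\in\NP$ and $\nu(f)\le d(f)$.

Conversely, let $\Ext_f\in\NP$ and put $k=\lfloor\nu(f)\rfloor+2$. Lemmas~\ref{le:time} and~\ref{le:compile} give a representation of size $O(m^{k+2})$. \qed
\end{proof}

We call $d(f)$ the \emph{degree} of $f$. The theorem excludes some natural procedures.

\begin{example}[Fewest discarded norms]
Let the extensions be the sets $R(C)$ where $R\subseteq N$ has maximum cardinality subject to $C\cup R(C)$ being consistent. This procedure has no polynomial representation under stable semantics unless $\NP=\coNP$.

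Given a graph, take a norm $(\top,v)$ for each vertex and norms $(v,e)$ and $(v',\neg e)$ for each edge $e=\{v,v'\}$, with arbitrary distinct ranks. Instead of discarding a norm with antecedent $v$ one may discard $(\top,v)$. So the least number of discarded norms is the size of a minimum vertex cover. For a vertex cover $V$, let $X_V$ be the output after discarding the norms $(\top,v)$ with $v\in V$. Every $R$ with output $X_V$ omits these norms. Hence $X_V$ is an extension exactly when $V$ is a minimum cover, which is $\coNP$-hard to decide.
\end{example}

\section{Representation results for deterministic procedures}

For deterministic procedures on totally ordered systems, each of Dung's four semantics corresponds to a complexity class.

\begin{theorem}[The four semantics]\label{th:det}
Let $f$ be a deterministic procedure on $\K$.
\begin{enumerate}
\item[(a)] It has a polynomial representation under stable semantics if and only if $\Det_f\in\NP\cap\coNP$.
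\item[(b)] It has a polynomial representation under preferred semantics if and only if $\Det_f\in\NP$.
\item[(c)] If $\K$ is the class of totally ordered systems, it has a polynomial representation under grounded semantics if and only if $\Det_f\in\PT$. The same holds for complete semantics, and the frameworks can be chosen acyclic.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $\Ext_f\in\NP$, we can guess and verify the unique extension, which certifies both membership and non-membership of a literal. If $\Det_f\in\NP\cap\coNP$, we can verify an extension literal by literal. Now apply Theorem~\ref{th:stable}.

(b) Given a representation, $x\in f(H)$ holds exactly when some admissible set contains an argument for $x$. This is in $\NP$ by Lemma~\ref{le:eval}(a).

Conversely, let $\Det_f\in\NP$. The procedure whose extensions are all subsets of $f(H)$ has its extension problem in $\NP$, so by Lemma~\ref{le:time} some sentence $\varphi$ defines it. Put $\psi(v)=\varphi\wedge O(v)$. For each norm $u$, take a separate copy of $T_\psi$, including its context arguments, and add $u$ to all its bases. Let $\gamma_u$ be the argument for $\psi(u)$ in this copy, and give it the conclusion $\cons(u)$. Add an argument $z_u$ with base $\{u\}$ that defeats itself and every argument of the copy, and is defeated by $\gamma_u$. Call the copy together with $z_u$ the \emph{module} of $u$.

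A nonempty admissible set of the module must contain $\gamma_u$, and it is admissible in the copy. By Lemma~\ref{le:compile}(a,b), some interpretation then satisfies $\psi(u)$, so $\cons(u)\in f(H)$. Conversely, let $\cons(u)\in f(H)$. The sentence constructed in Lemma~\ref{le:time} can be satisfied with any $O$ for which $\cons(O)$ is an extension, in particular with $O=\{u\}$. So the copy has a stable extension containing $\gamma_u$, and this set is admissible in the module.

There are no defeats between modules. A preferred extension therefore restricts to a maximal admissible set of each module, and it contains $\gamma_u$ exactly when $\cons(u)\in f(H)$.

(c) The grounded extension is computable in polynomial time. Since $f$ is deterministic, a representation under complete semantics is also one under grounded semantics. So in both cases Lemma~\ref{le:eval}(a) gives $\Det_f\in\PT$.

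For the converse we use the Immerman--Vardi theorem with its normal form~\cite{Immerman,Vardi}. On finite linearly ordered structures, every isomorphism-invariant polynomial-time unary query has the form $\psi(P^\infty,u)$. Here $P^\infty$ is the limit of
\[P^0=\emptyset,\qquad P^{i+1}=P^i\cup\{\bar v\mid\varphi(P^i,\bar v)\},\]
and $\varphi$ and $\psi$ are first-order. Apply this to the query $\cons(u)\in f(H)$ on the structure given by $N$, the comparisons and the context tests. The ranks order this structure linearly. Let $k$ be the arity of $P$.

For each $t\in N^k$, take a copy of $T_\varphi$ without its choice arguments, and add the norms of $t$ to all bases. In copy $t$, let the reasons for $P(\bar u)$ be the arguments for $\varphi(\bar u)$ in the copies that precede $t$ lexicographically. This is context-independent, because the order of two copies is determined by the norms they cite. Finally take one copy of $T_\psi$ without choice arguments, in which the reasons for $P(\bar u)$ are the arguments for $\varphi(\bar u)$ in all copies. Give the argument for $\psi(u)$ the conclusion $\cons(u)$.

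The resulting theory is polynomial and its frameworks are acyclic. By induction, the $i$-th copy, counting from $0$, evaluates $\varphi$ on $P^i$. The iteration stabilizes within $|N|^k$ steps, so the last copy evaluates $\psi$ on $P^\infty$. \qed
\end{proof}

The total order cannot be dropped from part (c). Let \emph{Majority} detach $x$ when, among the norms with antecedent in $C$, more have consequent $x$ than $\overline{x}$. Its detachment problem is in $\PT$.

\begin{proposition}[Ties]\label{pr:ties}
On the class of all systems, Majority has no polynomial representation under grounded semantics.
\end{proposition}

\begin{proof}
Suppose $T$ is one. By Theorem~\ref{th:size}, its bases have at most $h$ atoms for some $h\ge1$. Let $H$ have the facts $a_i,b_i$ and the norms $(a_i,x):0$ and $(b_i,\neg x):0$ for $1\le i\le 2h$. Let $H'$ add the fact $a_{2h+1}$ and the norm $(a_{2h+1},x):0$. Majority detaches $x$ in $H'$ but not in $H$.

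Compute the grounded labelling in rounds, starting with everything undecided. In each round, an argument becomes in if all its defeaters are already out, and out if some defeater is already in. Each round in $\F_T(H')$ is invariant under permutations of the $a_i$.

Let $\alpha$ belong to $\F_T(H)$, and let $\beta$ defeat it in $\F_T(H')$. If $\base(\beta)$ mentions $a_{2h+1}$, then some $a_i$ with $i\le2h$ occurs in neither base. Exchanging these two atoms fixes $\alpha$ and turns $\beta$ into a defeater that lies in $\F_T(H)$ and, in $\F_T(H')$, has the same label as $\beta$ in every round. By induction on rounds, each argument of $\F_T(H)$ has the same label in both frameworks.

Some argument for $x$ is accepted in $\F_T(H')$. By the same symmetry it can be chosen in $\F_T(H)$. Then $x$ is concluded for $H$, a contradiction. \qed
\end{proof}

\section{Representation results for Greedy, Reduction and Optimization}

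In this section all systems are totally ordered. We construct a representation of each procedure and then show that its order of growth is optimal.

\begin{proposition}[Reduction is linear]\label{pr:red}
Reduction is defined by a sentence of width $1$.
\end{proposition}

\begin{proof}
Put
\begin{align*}
\mathit{App}(u):={}&\ant(u)\in C\ \vee\ \exists v\,(\cons(v)=\ant(u)\wedge O(v)),\\
\mathit{Beaten}(u):={}&\exists v\,(u<v\wedge\cons(v)=\overline{\cons(u)}\wedge\mathit{App}(v)),\\
\mathit{Win}(u):={}&\mathit{App}(u)\wedge\overline{\cons(u)}\notin C\wedge(\cons(u)\in C\vee\neg\mathit{Beaten}(u)).
\end{align*}
The set $W_X$ of norms satisfying $\mathit{Win}$ depends only on $X=\cons(O)$. In $H^X$ all norms are unconditional, so Greedy settles each atom by the context if the context mentions it, and by rank otherwise. Hence $\cons(W_X)=\mathit{Greedy}(H^X)$.

Take the sentence $\forall u\,(O(u)\leftrightarrow\mathit{Win}(u))$. If $O$ satisfies it, then $\cons(O)$ is an extension. If $X$ is an extension, then $O=W_X$ satisfies it and $\cons(O)=X$. \qed
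\end{proof}

\begin{proposition}[Greedy is at most quadratic]\label{pr:greedy}
Greedy is defined by a sentence of width $2$.
\end{proposition}

\begin{proof}
Greedy takes at most $|N|$ steps, so the norms in increasing order can serve as a clock. Let $A(t,u)$ mean that $u$ is applied at time $t$, and put
\begin{align*}
\mathit{Done}(t,u):={}&\exists s\,(s<t\wedge A(s,u)),\\
\mathit{Ready}(t,u):={}&\neg\mathit{Done}(t,u)\\
&\wedge\bigl(\ant(u)\in C\vee\exists v\,(\cons(v)=\ant(u)\wedge\mathit{Done}(t,v))\bigr)\\
&\wedge\neg\bigl(\overline{\cons(u)}\in C\vee\exists v\,(\cons(v)=\overline{\cons(u)}\wedge\mathit{Done}(t,v))\bigr).
\end{align*}
The sentence says that for all $t$ and $u$,
\[A(t,u)\leftrightarrow\bigl(\mathit{Ready}(t,u)\wedge\neg\exists v\,(u<v\wedge\mathit{Ready}(t,v))\bigr),\]
and that $O(u)\leftrightarrow\exists t\,A(t,u)$ for all $u$. By induction on $t$, its only solution is the run of Greedy. \qed
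\end{proof}

Optimization asks a new reachability question for each norm, and giving each question its own clock would cost width $3$. We use a certificate that needs no clock. A set $P$ of norms is a \emph{chain} if its members have pairwise distinct antecedents, all lying in $C\cup\cons(P)$. A member is \emph{terminal} if its consequent is not the antecedent of any member.

\begin{lemma}[Chains]\label{le:chain}
Let $R\subseteq N$ and $x\notin C$. Then $x\in R(C)$ if and only if $x$ is the consequent of a terminal member of some chain $P\subseteq R$.
\end{lemma}

\begin{proof}
A shortest path to $x$ within $R$ is such a chain. Conversely, start from the terminal member $v_0$. While $\ant(v_i)\notin C$, choose $v_{i+1}\in P$ with $\cons(v_{i+1})=\ant(v_i)$. Suppose the first repetition is $v_j=v_i$ with $i<j$. If $i=0$, then $\cons(v_0)=\ant(v_{j-1})$, so $v_0$ is not terminal. If $i>0$, then $v_{i-1}$ and $v_{j-1}$ have the same antecedent and are equal, which is an earlier repetition. So the walk reaches $C$, and its reverse is a path to $x$. \qed
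\end{proof}

\begin{proposition}[Optimization is at most quadratic]\label{pr:opt}
Optimization is defined by a sentence of width $2$.
\end{proposition}

\begin{proof}
For $R\subseteq N$ and $t\in N$, put $R_t=\{v\in R\mid t<v\}\cup\{t\}$. The set kept by Optimization is the only $R$ such that
\begin{equation}\label{eq:opt}
C\cup R(C)\text{ is consistent, and }C\cup R_t(C)\text{ is inconsistent for all }t\notin R.
\end{equation}
Indeed, the kept set satisfies (\ref{eq:opt}). If $R$ satisfies (\ref{eq:opt}) and agrees with the kept set above $t$, then Optimization keeps $t$ exactly when $C\cup R_t(C)$ is consistent. This holds when $t\in R$, since then $R_t\subseteq R$, and fails when $t\notin R$. Uniqueness follows by downward induction.

Use unary symbols $R,O$ and binary symbols $P_1,P_2$, and write $P_i(t)=\{v\mid P_i(t,v)\}$. The sentence says that every $P_i(t)$ is a chain, possibly empty, and that the following hold.
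\begin{enumerate}
\item $O\subseteq R$; every $u\in R$ with $\ant(u)\in C\cup\cons(O)$ lies in $O$; and $C\cup\cons(O)$ is consistent.
\item For each $t\in O$, either $\ant(t)\in C$, or $P_1(t)\subseteq R$ and $P_1(t)$ has a terminal member with consequent $\ant(t)$.
\item For each $t\notin R$, we have $P_1(t)\cup P_2(t)\subseteq R_t$, and $P_1(t)$ has a terminal member $v$ such that $\overline{\cons(v)}$ is in $C$ or is the consequent of a terminal member of $P_2(t)$.
\end{enumerate}
These conditions have width $2$, because two members of the chains for $t$ are only ever related through a guard. For example, ``$v$ is terminal in $P_i(t)$'' is
\[P_i(t,v)\wedge\neg\exists v'\,(\ant(v')=\cons(v)\wedge P_i(t,v')).\]

By Lemma~\ref{le:chain}, conditions 1 and 2 can be met exactly when $O$ consists of the members of $R$ with antecedent in $C\cup R(C)$ and $C\cup R(C)$ is consistent. Then $\cons(O)=R(C)$. Since $C$ is consistent, any complementary pair has a member outside $C$. So by Lemma~\ref{le:chain} again, condition 3 can be met exactly when the second half of (\ref{eq:opt}) holds. \qed
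\end{proof}

\begin{example}[Order puzzle, Optimization]
The discarded norm is $t=(w,h)$. We may take $P_1(t)=\{(w,h),(h,o)\}$ and $P_2(t)=\{(w,\neg o)\}$. An accepted argument $P_i^+(t,v)$ says that $v$ takes part in the conflict that adopting $t$ would create.
\end{example}

\begin{proposition}[Quadratic lower bound]\label{pr:lower}
Every representation of Greedy or of Optimization, under stable, preferred, complete or grounded semantics, has size $\Omega(m^2)$.
\end{proposition}

\begin{proof}
Suppose a representation $T$ does not have size $\Omega(m^2)$. By Theorem~\ref{th:size}, every base has weight below $2$. Hence any two atoms of a base occur in a common item, since otherwise both could be given weight $1$.

\emph{The systems.} Let $H$ consist of $n$ blocks on disjoint atoms. Block $j$ has the facts $a_j,b_j$ and the norms
\begin{align*}
p_j&=(a_j,a_j'):4j+1, & &(a_j',c_j):4j+2,\\
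q_j&=(b_j,b_j'):4j, & &(b_j',\neg c_j):4j+3.
\end{align*}
Both procedures detach $c_j$ and not $\neg c_j$. Let $H^j$ result from exchanging the ranks of $p_j$ and $q_j$. There both procedures detach $\neg c_j$ and not $c_j$.

\emph{The frameworks.} Let $\mathcal{P}_j$ and $\mathcal{Q}_j$ be the sets of arguments of $\F_T(H)$ that cite $p_j$ and $q_j$ respectively. By the first paragraph, their bases are contained in $\{a_j,p_j\}$ and $\{b_j,q_j\}$. By (T1) and (T2), renaming one block to another identifies all the $\mathcal{P}_j$ with one finite set that does not depend on $n$. The same holds for the $\mathcal{Q}_j$.

Changing a single rank likewise identifies $\mathcal{P}_j$ and $\mathcal{Q}_j$ with their counterparts in $\F_T(H^j)$, and preserves conclusions. All other arguments of the two frameworks are identical. Under this identification only defeats between $\mathcal{P}_j$ and $\mathcal{Q}_j$ can change. Any other pair of arguments cites at most one of $p_j$ and $q_j$. As these two ranks are adjacent in $H$, a single renaming carries the pair to its counterpart.

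\emph{Transferring a labelling.} Take an extension $S$ of $\F_T(H)$ under the given semantics, with its complete labelling. For large $n$ there are blocks $i<j<k$ whose sets $\mathcal{P}$ and $\mathcal{Q}$ are labelled identically. We claim that every argument has the same \emph{set} of labels among its defeaters in $\F_T(H)$ and in $\F_T(H^j)$.

Let $\alpha\in\mathcal{P}_j$ and $\beta_j\in\mathcal{Q}_j$, and let $\beta_i\in\mathcal{Q}_i$ and $\beta_k\in\mathcal{Q}_k$ correspond to $\beta_j$. Each of these three arguments cites one norm and shares no atom with $\alpha$. So whether it defeats $\alpha$ depends only on whether its norm is below or above $p_j$. Thus $\beta_j$ defeats $\alpha$ in $\F_T(H)$ exactly when $\beta_i$ does, and in $\F_T(H^j)$ exactly when $\beta_k$ does. All three have the same label. In both frameworks, therefore, every label of a defeater of $\alpha$ already occurs on a defeater outside $\mathcal{Q}_j$, and those defeats are unchanged. The case $\alpha\in\mathcal{Q}_j$ is symmetric, and all other arguments keep their defeaters. This proves the claim.

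It follows that the labelling is complete in $\F_T(H^j)$, and stable there if it was stable before. The set $S$ concludes $c_j$ and not $\neg c_j$. Under stable, preferred or complete semantics, $\F_T(H^j)$ has an extension containing $S$, which wrongly concludes $c_j$. Under grounded semantics its extension is contained in $S$, and wrongly omits $\neg c_j$. \qed
\end{proof}

\begin{theorem}[Degrees of the three procedures]\label{th:three}
On totally ordered systems,
\[d(\mathit{Reduction})=1,\qquad d(\mathit{Greedy})=d(\mathit{Optimization})=2.\]
\end{theorem}

\begin{proof}
Propositions~\ref{pr:red}, \ref{pr:greedy} and~\ref{pr:opt}, with Lemma~\ref{le:compile}, give the upper bounds. Every degree is at least $1$ by Theorem~\ref{th:stable}, and Proposition~\ref{pr:lower} gives the other two lower bounds. \qed
\end{proof}

\section{Discussions and related work}

With paths as arguments, Optimization is the difficult one of the three procedures, and Proposition~\ref{pr:aux} confirms this. When all arguments are counted, the division falls elsewhere. Optimization costs no more than Greedy, and both cost more than Reduction. The proof of Proposition~\ref{pr:lower} shows why. Weakest link reasoning must compare the ranks of two norms that share no atom, and a subquadratic theory cannot keep track of which distant norms belong to the same conflict. We have kept the definition of Reduction from~\cite{LOTV}, which admits self-supporting extensions when norms form cycles. The separation does not rest on this feature, since the lower bound uses only acyclic systems.

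Earlier representation results for prioritized reasoning concern particular logics. Young \textit{et al.}~\cite{YMR} treat prioritized default logic with total and partial orders. Pardo and Stra{\ss}er~\cite{PS} revise the translations of~\cite{LOTV} and extend them to modular orders and non-normal defaults. Chen \textit{et al.}~\cite{CPTY} and Pardo \textit{et al.}~\cite{PYCT} analyse weakest link with the principles of Dung~\cite{Dung16} and prove impossibility results for attack relations on ordinary arguments. Our theorems range over all procedures and over all choices of arguments, and they bound the number of arguments from both sides. They do not cover translations that inspect the whole system, such as the structure-preference order of~\cite{YMR} or the lookahead attack of~\cite{CPTY}.

The passage from complexity classes to frameworks builds on descriptive complexity. Fagin~\cite{Fagin} identified $\NP$ with existential second-order logic, and Grandjean and Olive~\cite{GO} relate nondeterministic time to the number of variables when function symbols are allowed. Lemma~\ref{le:time} is a relational result of this kind. Schlipf~\cite{Schlipf} determined the expressive power of logic programs under the stable and well-founded semantics. Flum \textit{et al.}~\cite{FKL} showed that every fixpoint query is a game with quantifier-free moves, and Lud\"ascher and Xia~\cite{LX} point out that such games are argumentation frameworks under grounded semantics. The construction for Theorem~\ref{th:det}(c) is an acyclic, context-independent relative of that normal form. The argument $z_u$ in Theorem~\ref{th:det}(b) is a familiar device from hardness proofs for preferred semantics; compare~\cite{DT}.

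These results on expressive power start from a finite formula or program. A context-independent translation comes with no such description, and Theorem~\ref{th:size} derives one from the number of arguments alone. This is why the characterizations and the quadratic lower bound apply to every theory. In the language of nominal sets~\cite{BKL}, the theorem says that a theory is polynomial exactly when it is orbit-finite.

\section{Conclusions}

For finite hierarchical abstract normative systems, a small context-independent representation exists exactly when the procedure has low computational complexity. Under stable semantics the condition is that extensions can be recognized in $\NP$, and the optimal size exponent is within $4$ of the nondeterministic time exponent. For deterministic procedures, stable and preferred semantics capture $\NP\cap\coNP$ and $\NP$. Grounded semantics captures $\PT$ on totally ordered systems and misses a simple majority rule when ties are allowed. On totally ordered systems, Reduction has degree $1$, while Greedy and Optimization have degree $2$.

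Our general constructions simulate computations and are not meant as explanations for a human reader. They show that, once auxiliary arguments are allowed, the existence of a polynomial representation reveals only the complexity of a procedure. Its exact size and the meaning of its arguments carry the further information.

Three questions remain open. We have not characterized the procedures that can be represented with no auxiliary arguments at all. We do not know whether Optimization has a quadratic representation under grounded semantics. Finally, we do not know whether every number in $\{1,\frac32,2,\dots\}$ is the degree of some procedure.

\end{document}
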